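# Minimax rate bounds for smooth nonlinearities in errors-in-variables Wiener systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the nonlinearity of an errors-in-variables (EIV) Wiener system can be estimated at a point. The input and noises are Gaussian, the linear part and input statistics are known, and the nonlinearity is a bounded function smoothed by a Gaussian kernel. The minimax exponent is bounded on both sides by penalized integer least-squares problems. The attainability results hold for periodic nonlinearities at every input variance, and for the whole class in the limit of large input variance. The bounds coincide whenever the exponent exceeds $1/8$, and in further cases. For a second-order resonance of period $N$, with white input noise and sufficiently large internal uncertainty, the exponent tends to $1/(2q)$ as the damping vanishes, where $q$ is the second smallest prime factor of $N$. If $N$ is a prime power, it becomes arbitrarily small as the uncertainty grows. Estimates linear in the output, including deconvolution kernel estimates, can miss the optimal exponent by an arbitrarily large factor.

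**Keywords:** Wiener systems; Errors-in-variables; Minimax lower bound; Deconvolution; Integer least squares; Roots of unity

## 1. Introduction

A Wiener system is a linear filter followed by a static nonlinearity. When its input is measured with noise, the argument of the nonlinearity cannot be reconstructed even if the filter is known. Mu and Chen (2013) identify such EIV systems by stochastic approximation combined with a deconvolution kernel. For the linear part they obtain the rate $o(n^{-\nu})$ for every $\nu<1/2$. They give no rate for the nonlinearity.

For independent data with Gaussian covariate errors, deconvolution kernels attain the optimal logarithmic rate over Hölder classes (Fan & Truong, 1993). Fan and Masry (1992) extend the analysis of these estimates to mixing data. For functions whose Fourier transforms have Gaussian decay, Comte and Taupin (2007) obtain polynomial rates and leave their optimality open. In all these works the errors enter the rate only through their marginal distribution. For Wiener systems with a disturbance before the nonlinearity, parametric Cramér–Rao bounds are given by Wahlberg and Ljung (2018).

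We consider the system

$$C(z)v_k=D(z)u^0_k,\qquad u_k=u_k^0+\eta_k,\qquad y_k=f(v_k)+\varepsilon_k,\tag{1}$$

where $z$ is the backward shift. The task is to estimate $f(x)$ at a given $x$ from $\{u_k,y_k,\ 1\le k\le n\}$.

We show that the marginal error distribution does not determine the optimal rate. For example, take $D(z)=z$ and

$$C_\pm(z)=1\pm0.99z+0.99^2z^2 .$$

With white input noise, the two systems have the same signal and error variances. For the periodic class and noise level specified in Section 6, the minimax error is $n^{-1/22+o(1)}$ for $C_+$ and about $n^{-0.152}$ for $C_-$. No estimate linear in $\{y_k\}$ improves on the exponent $1/22$ for either system.

The gain comes from products of outputs in which the phase errors nearly cancel. This idea underlies the closure phase of Jennison (1958) and the bispectrum method of Lohmann, Weigelt, and Wirnitzer (1983). The closest statistical work is on multi-reference alignment, where matching low-order moments gives lower bounds (Bandeira, Niles-Weed, & Rigollet, 2020). There the unknown shifts are independent across replicates, whereas here they form one correlated process. Arithmetic also affects the rates of boxcar deconvolution, through small Fourier coefficients of the blur (Johnstone & Raimondo, 2004). To our knowledge, the integer problems below have not previously been connected with minimax rates.

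Section 2 gives the assumptions and the estimate, and Section 3 collects auxiliary results. Lower bounds are proved in Section 4 and convergence rates in Section 5. Resonant systems are treated in Section 6, and Section 7 concludes.

## 2. Assumptions and estimation algorithm

### 2.1. Assumptions

All signals are stationary and indexed by $\mathbb Z$. Spectral densities are normalized so that the density of a white noise equals its variance.

**H1** The $u_k^0$ are i.i.d. $\mathcal N(0,\vartheta^2)$ with $\vartheta>0$.

**H2** $C$ and $D$ are polynomials, $D\ne0$, and $C(z)\neq0$ for $|z|\le1$.

**H3** $\{\eta_k\}$ is a nonzero, zero mean, stable Gaussian ARMA process with spectral density $S_\eta$, independent of $\{u_k^0\}$.

**H4** $\{\varepsilon_k\}$ is a zero mean, stable Gaussian ARMA process, independent of $\{u^0_k,\eta_k\}$. Its spectral density is at least $\sigma_0^2>0$.

**H5** $C$, $D$, $\vartheta$, $S_\eta$ and the constant $\gamma$ below are known.

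We also treat signal-dependent output noise, for which H4 is replaced by the following condition.

**H4′** Given $\{u_k^0,\eta_k\}$, the $y_k$ are independent. Each is drawn from an unknown law depending only on $v_k$, supported in $[-1,1]$, with mean $f(v_k)$.

Let $\phi_A$ denote the density of $\mathcal N(0,A)$. For fixed $\gamma>0$ define

$$\mathcal F\triangleq\{g*\phi_\gamma:\ \sup|g|\le1\},$$

and let $\mathcal F^\circ$ be the subclass for which $g$ is $2\pi$-periodic. Thus $\mathcal F$ contains smoothed relays and saturations, and $\mathcal F^\circ$ contains smoothed phase detector characteristics. For either class $\mathcal G$ put

$$R_n(\mathcal G)\triangleq\inf_{\widehat f}\sup_{f\in\mathcal G}\big(E|\widehat f-f(x)|^2\big)^{1/2}.$$

Under H4′ the supremum also runs over the output laws. Denote by $\underline\kappa(\mathcal G)$ and $\overline\kappa(\mathcal G)$ the lower and upper limits of $-\log R_n(\mathcal G)/\log n$.

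We write $\iota$ for the imaginary unit. The sign $\lesssim$ hides a constant independent of $n$, of $f$ and of the frequency $\omega$.

### 2.2. Two integer indices

Set

$$M_k\triangleq E[v_k\mid u_j,\ j\in\mathbb Z],\qquad w_k\triangleq v_k-M_k,\qquad \sigma^2\triangleq Ew_k^2 .$$

The smoothing error $\{w_k\}$ is Gaussian and independent of $\{u_k\}$, with spectral density

$$S_w=\Big|\frac DC\Big|^2\frac{\vartheta^2S_\eta}{\vartheta^2+S_\eta}.\tag{2}$$

For a finitely supported integer sequence $m=(m_j)$ define

$$|m|\triangleq\sum_j|m_j|,\qquad s(m)\triangleq\sum_jm_j,$$

$$V(m)\triangleq E\Big(\sum_jm_jw_j\Big)^2,\qquad J(m)\triangleq V(m)+\gamma|m|.$$

Call $m$ *ternary* if all $m_j\in\{-1,0,1\}$. With $p$ running over the primes, put

$$d_p\triangleq\inf\{J(m):p\nmid s(m)\},\qquad d\triangleq\sup_pd_p,\tag{3}$$

$$t_p\triangleq\inf\{J(m):p\nmid s(m),\ m\text{ ternary}\},\qquad t\triangleq\sup_pt_p.\tag{4}$$

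Let $\mathbf e$ be the sequence whose only nonzero entry is $m_0=1$.

**Lemma 1.** *Under H1–H3,*

$$\min(3\gamma,\gamma+\sigma^2)\le d\le t\le\gamma+\sigma^2,\qquad \min(d,4\gamma)=\min(t,4\gamma).$$

**Proof.** Clearly $d_p\le t_p\le J(\mathbf e)=\gamma+\sigma^2$. If $s(m)$ is odd, then $|m|=1$ or $|m|\ge3$, which gives the lower bound on $d_2$.

Suppose $m$ is not ternary and $|m|\le3$. Its nonzero entries have moduli $(2)$, $(3)$ or $(2,1)$. The triangle inequality in $L^2$ gives $V(m)\ge\sigma^2$, so $J(m)>t_p$. Every other nonternary $m$ has $J(m)\geq4\gamma$. Hence $d_p\ge\min(t_p,4\gamma)$ for every $p$. □

### 2.3. Estimation of $f(\cdot)$

Fix $\bar t>t$. By (4), no prime divides all the sums $s(m)$ of ternary sequences with $J(m)<\bar t$. Hence there is a finite set $\mathcal M$ of nonzero ternary sequences such that

$$J(m)<\bar t\quad\forall m\in\mathcal M,\qquad\gcd\{s(m):m\in\mathcal M\}=1.\tag{5}$$

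Take $m\in\mathcal M\cup\{\mathbf e\}$ with support $S$, and regard it as a vector of length $r=|m|$. For a fixed $L$ with $S\subset[-L,L]$ define

$$Z_k\triangleq E\big[(v_{k+j})_{j\in S}\mid u_{k-L},\dots,u_{k+L}\big].$$

Let $\Gamma$ be the covariance matrix of $(v_j)_{j\in S}$, and let $\Sigma$ be that of $(v_j)_{j\in S}-Z_0$. As $L\to\infty$, we have $m^T\Sigma m\to V(m)$, and $\Gamma-\Sigma$ tends to the covariance matrix of $(M_j)_{j\in S}$. This limit is positive definite, because $\{M_k\}$ has an almost everywhere positive spectral density. We take $L$ so large that $\Gamma-\Sigma\succ0$.

With a kernel $K_{m,\omega}$ specified below, form

$$G_{m,\omega}\triangleq\frac1{n-2L}\sum_{k=L+1}^{n-L}K_{m,\omega}(Z_k)\prod_{j\in S}y_{k+j}.\tag{6}$$

This statistic estimates $\mu_m(a_\omega)$, where $a_\omega$ is a Fourier coefficient of $f$ and

$$\mu_m(a)\triangleq a^{\#\{j:\,m_j=1\}}\ \bar a^{\,\#\{j:\,m_j=-1\}}.$$

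The coefficient is recovered as a measurable choice of

$$\widehat a_\omega\in\arg\min_{a\in\mathbb C}\max_{m\in\mathcal M}|G_{m,\omega}-\mu_m(a)|^{1/|m|}.\tag{7}$$

Frequencies up to $T\triangleq(\log n/\bar t)^{1/2}$ are used.

*The class $\mathcal F^\circ$.* For integer $\omega$ let $a_\omega=\frac1{2\pi}\int_{-\pi}^\pi f(v)e^{-\iota\omega v}dv$ and

$$K_{m,\omega}(z)\triangleq\frac{\exp(\omega^2m^T\Sigma m/2-\iota\omega m^Tz)}{(2\pi)^r\sum_{l\in\mathbb Z^r}\phi_{\Gamma-\Sigma}(z+2\pi l)}.\tag{8}$$

The estimate is

$$f_n(x)\triangleq G_{\mathbf e,0}+2\,\mathrm{Re}\sum_{1\le\omega\le T}\widehat a_\omega e^{\iota\omega x}.\tag{9}$$

*The class $\mathcal F$.* Suppose that $\ell>0$ satisfies

$$\Sigma\prec\ell^2I\prec\Gamma\qquad\forall m\in\mathcal M\cup\{\mathbf e\}.\tag{10}$$

Let

$$\chi_\omega(v)\triangleq\frac1{2\pi}e^{-(v-x)^2/(2\ell^2)-\iota\omega(v-x)},\qquad a_\omega\triangleq\int f\chi_\omega .$$

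With $B\triangleq\ell^2I-\Sigma$ and $\phi_B$ extended analytically, set

$$K_{m,\omega}(z)\triangleq\Big(\frac{\ell e^{-\ell^2\omega^2/2}}{\sqrt{2\pi}}\Big)^r\ \frac{\phi_B(z-x\mathbf 1+\iota\omega\ell^2m)}{\phi_{\Gamma-\Sigma}(z)}.\tag{11}$$

For $\omega^2\le\ell^{-2}\log n$, replace (7) by $\widehat a_\omega=G_{\mathbf e,\omega}$. The estimate is

$$f_n(x)\triangleq2\,\mathrm{Re}\int_0^T\widehat a_\omega\,d\omega.\tag{12}$$

## 3. Auxiliary results

**Lemma 2.** *If $\mathcal M$ satisfies the gcd condition in (5), then there is a constant $c$ such that*

$$|a-b|\le c\max_{m\in\mathcal M}|\mu_m(a)-\mu_m(b)|^{1/|m|}\qquad\forall a,b\in\mathbb C.$$

**Proof.** Denote the maximum by $\tau$, and assume $|b|\le|a|$. If $|a|\le\tau$, then $|a-b|\le2\tau$. Otherwise write $b/a=\rho e^{\iota\alpha}$ with $0\le\rho\le1$, and let $h=\tau/|a|<1$. Division by $\mu_m(a)$ gives

$$|\rho^{|m|}e^{\iota s(m)\alpha}-1|\le h^{|m|}\le h.$$

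Therefore $1-\rho\le1-\rho^{|m|}\le h$ and $|e^{\iota s(m)\alpha}-1|\le2h$.

Choose integers $n_m$ with $\sum n_ms(m)=1$. Then $|e^{\iota\alpha}-1|\le2h\sum|n_m|$, and so $|a-b|\le(1+2\sum|n_m|)\tau$. □

**Lemma 3.** *Let $R\ge1$ be a fixed integer, $0<\delta\le1$, and $\nu=\mathcal N(0,\sigma_0^2)$. For $n\ge3$ there is a real function*

$$\psi(y,\alpha)=\sum_{|l|\le2R}c_l(y)e^{\iota l\alpha},\qquad \sup_y|c_l(y)|\lesssim(\log n)^{2R}\delta^{\max(|l|,1)},$$

*such that $\int\psi(y,\alpha)\nu(dy)=0$ and, uniformly in $\alpha$,*

$$\big\|\mathcal N(\delta\cos\alpha,\sigma_0^2)-(1+\psi(\cdot,\alpha))\nu\big\|_{TV}\lesssim\delta^{2R+1}+n^{-2}.$$

**Proof.** With $\xi=y/\sigma_0$, the density of the first law with respect to $\nu$ is

$$1+\sum_{j\ge1}\frac{(\delta\cos\alpha/\sigma_0)^j}{j!}He_j(\xi),$$

where the Hermite polynomial $He_j$ has $L^2$ norm $\sqrt{j!}$. Dropping the terms $j>2R$ costs $O(\delta^{2R+1})$ in $L^1(\nu)$.

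In the remaining terms, replace $He_j(\xi)$ by $He_j(\xi)I_{[|\xi|\le\log n]}$ minus its mean. This costs $O(n^{-2})$, and the new functions are $O((\log n)^{2R})$. Finally, $(\cos\alpha)^j$ contains only harmonics of order at most $j$. □

For the next lemma, let $\zeta$ be a primitive $N$th root of unity with $N\ge3$, and let $h$ be Euler's totient of $N$. Let $p<q$ be the two smallest prime factors of $N$, with $q=\infty$ if $N$ is a power of $p$. Write $m(\zeta)=\sum m_j\zeta^j$.

We use the following theorem of Mann (1965). Suppose that a combination of $k$ roots of unity with nonzero rational coefficients vanishes, and that no proper nonempty subsum vanishes. Then the ratio of any two of these roots has order dividing the product of the primes not exceeding $k$.

**Lemma 4.** *If $p\nmid s(m)$ and $m$ has fewer than $q$ nonzero entries, then $|m(\zeta)|^2\ge|m|^{2-h}$.*

**Proof.** Suppose $m(\zeta)=0$. If $N$ is a power of $p$, the cyclotomic polynomial $\Phi_N$ divides $\sum m_jX^j$ in $\mathbb Z[X,X^{-1}]$. Then $p=\Phi_N(1)$ divides $s(m)$, a contradiction.

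If $q<\infty$, split $m(\zeta)$ into minimal vanishing subsums. Each has fewer than $q$ terms. The ratios of its roots have orders dividing $N$, and hence, by Mann's theorem, dividing $p$. After a rotation, each subsum is therefore an integer polynomial vanishing at $e^{2\pi\iota/p}$. Its coefficient sum is divisible by $\Phi_p(1)=p$, which again contradicts $p\nmid s(m)$.

Thus $m(\zeta)$ is a nonzero algebraic integer, and the product of its $h$ Galois images has modulus at least one. Two of these images have modulus $|m(\zeta)|$, and the others have modulus at most $|m|$. □

## 4. Lower bounds

Fix a prime $p$ and put

$$R=\lceil d_p/\gamma\rceil,\quad\omega=\big\lceil(\log n/d_p)^{1/2}\big\rceil+1,\quad\delta=e^{-\gamma\omega^2/2},\quad\Delta=e^{-d_p\omega^2/2}.$$

Then

$$\delta=n^{-\gamma/(2d_p)+o(1)},\qquad\delta^R\le\Delta,\qquad n\Delta^2\le e^{-2\sqrt{d_p\log n}}.\tag{13}$$

The two functions

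$$f^{(i)}(v)\triangleq\delta\cos\big(\omega(v-x)+2\pi i/p\big),\qquad i=0,1,\tag{14}$$

belong to $\mathcal F^\circ$, since each is a cosine of unit amplitude convolved with $\phi_\gamma$.

**Lemma 5.** *Under H1–H4, the total variation distance between the laws of the data under $f^{(0)}$ and $f^{(1)}$ tends to zero. Under H1–H3 the same holds for outputs $y_k\in\{-1,1\}$ satisfying H4′, with $d_p$ replaced by $t_p$ throughout.*

**Proof.** *Step 1: reductions.* Revealing the whole sequence $\{u_k\}$ can only increase the distance. Under H4, $\{\varepsilon_k\}$ is in law the sum of a white $\mathcal N(0,\sigma_0^2)$ noise and an independent Gaussian process. Removing the latter can also only increase the distance. So we assume that $\{\varepsilon_k\}$ is white.

The density (2) is rational and has no poles on the unit circle. Hence $\{w_k\}$ has the law of a one-sided Gaussian moving average with exponentially decaying coefficients. Let $w_k'$ be its truncation to the first $L_n=\lceil(\log n)^2\rceil$ terms, so that $\|w_k-w_k'\|_2\lesssim e^{-cL_n}$ for some $c>0$.

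The functions (14) have uniformly bounded derivatives. Replacing $w$ by $w'$ therefore changes either law by $O(ne^{-cL_n})=o(1)$. If $V'$ denotes the quadratic form of $w'$, then

$$V'(m)\ge V(m)-O(e^{-cL_n})\quad\text{uniformly over }|m|\le R.\tag{15}$$

Next replace the conditional law of each $y_k$ by $(1+\psi(\cdot,\alpha_k))\nu$, where $\psi$ is given by Lemma 3 and

$$\alpha_k=\omega(M_k+w_k'-x)+2\pi i/p.$$

For large $n$ this is a probability law. By (13) the total change is $O(n\delta^{2R+1}+n^{-1})=o(1)$.

*Step 2: thinning.* We write the output channel as a mixture with pure noise, as in information percolation arguments (Polyanskiy & Wu, 2020). With $\lambda=1/(8L_n)$,

$$1+\psi=(1-\lambda)+\lambda(1+\psi/\lambda).$$

Write $1+\psi/\lambda=\sum_lb_l(y)e^{\iota l\alpha}$ and let $\Lambda=(\log n)^{2R+3}$. For large $n$,

$$|\psi/\lambda|\le\Lambda\delta<1,\qquad|b_0-1|\le\Lambda\delta,\qquad|b_l|\le(\Lambda\delta)^{|l|}\quad(l\ne0).\tag{16}$$

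The outputs can thus be generated as follows. Each time $k$ is independently declared active with probability $\lambda$. An active output is drawn from $(1+\psi(\cdot,\alpha_k)/\lambda)\nu$, and an inactive one from $\nu$. We reveal the active set, whose law does not depend on $i$.

Divide the active times into clusters by cutting at every gap longer than $L_n$. Let $k_n=\lceil\log n\rceil$. The probability that some cluster has more than $k_n$ elements is at most

$$n(\lambda L_n)^{k_n}=n8^{-k_n}\to0.$$

Condition on $\{u_k\}$ and on an active set without such a cluster. Different clusters use disjoint innovations of $w'$, so their outputs are independent.

*Step 3: one cluster.* The outputs of a cluster $A$ have the following density with respect to $\nu^{\otimes A}$:

$$P_i(y)=\sum_{m\in\mathbb Z^A}\Big(\prod_{k\in A}b_{m_k}(y_k)e^{\iota\omega m_k(M_k-x)}\Big)e^{2\pi\iota\, i\,s(m)/p}\,e^{-\omega^2V'(m)/2}.\tag{17}$$

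The terms with $p\mid s(m)$ do not depend on $i$. By (16),

$$|P_0-P_1|\le2(1+\Lambda\delta)^{k_n}\sum_{p\nmid s(m)}(\Lambda\delta)^{|m|}e^{-\omega^2V'(m)/2}.$$

At most $(2k_n)^l$ sequences $m\in\mathbb Z^A$ have $|m|=l$. If $|m|\le R$ and $p\nmid s(m)$, then (3) and (15) give

$$\delta^{|m|}e^{-\omega^2V'(m)/2}\le2e^{-\omega^2J(m)/2}\le2\Delta.$$

Since $k_n\Lambda\delta\to0$ and $\delta^R\le\Delta$, we obtain

$$|P_0-P_1|\lesssim(2k_n\Lambda)^R\Delta+\sum_{l>R}(2k_n\Lambda\delta)^l\lesssim(2k_n\Lambda)^R\Delta.$$

Moreover, $P_1\ge(1-\Lambda\delta)^{k_n}\ge1/2$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so for one cluster it is $O((2k_n\Lambda)^{2R}\Delta^2)$.

There are at most $n$ clusters, and $k_n\Lambda$ is of the order of a power of $\log n$. By (13), the total divergence tends to zero uniformly in the conditioning. Pinsker's inequality proves the first assertion.

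For binary outputs, take $\nu$ uniform on $\{-1,1\}$. The conditional density is exactly $1+\psi$ with $\psi=y\delta\cos\alpha$. The truncation of $w$ and Steps 2–3 are unchanged, and only ternary $m$ occur in (17). This proves the second assertion. □

**Theorem 1.** *Assume H1–H5. Then*

$$\overline\kappa(\mathcal F)\le\overline\kappa(\mathcal F^\circ)\le\frac{\gamma}{2d}.$$

*If H4 is replaced by H4′, the bound holds with $t$ in place of $d$.*

**Proof.** The values $f^{(0)}(x)$ and $f^{(1)}(x)$ differ by $\delta(1-\cos(2\pi/p))$. By Lemma 5, under one of the two hypotheses any estimate errs by at least half this amount with probability at least $1/2-o(1)$. Now use (13) and take the supremum over $p$ of $d_p$, or of $t_p$ under H4′. □

**Remark 1.** For the functions (14), $Ef'(v_k)$ and $Ef''(v_k)$ are not both zero. They therefore meet the nondegeneracy condition of Mu and Chen (2013), though not uniformly in $n$. Theorem 1 concerns the worst case, and a particular $f$ may be easier to estimate.

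Call an estimate *linear* if it equals $W_0+\sum_{k=1}^nW_ky_k$, where the $W_k$ are arbitrary functions of the observed input. The kernel estimate of Mu and Chen (2013) has this form when it uses the true linear part and its truncation resets are omitted.

**Theorem 2.** *Assume H1–H5. The worst-case root mean square error over $\mathcal F^\circ$ of every linear estimate is at least*

$$n^{-\gamma/(2(\gamma+\sigma^2))-o(1)}.$$

**Proof.** Take $\omega=\lceil(\log n/(\gamma+\sigma^2))^{1/2}\rceil$, $\delta=e^{-\gamma\omega^2/2}$ and $f(v)=\pm\delta\cos\omega(v-x)$. Given $\{u_k\}$, the estimate has variance at least $\sigma_0^2\sum_{k\ge1} W_k^2$. Its mean is $W_0\pm\delta b$, where

$$b=e^{-\omega^2\sigma^2/2}\sum_{k\ge1}W_k\cos\omega(M_k-x).$$

By the Cauchy–Schwarz inequality,

$$b^2\le ne^{-\omega^2\sigma^2}\sum_{k\ge1}W_k^2\le\delta^{-2}\sum_{k\ge1}W_k^2.$$

The conditional mean square error, averaged over the two signs, is thus at least

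$$\delta^2\big[(1-b)^2+\sigma_0^2b^2\big]\ge\frac{\delta^2\sigma_0^2}{1+\sigma_0^2}.\qquad\square$$

## 5. Convergence rates of estimates for $f(\cdot)$

Put $\widetilde V(m)\triangleq m^T\Sigma m$ for the kernel (8), and $\widetilde V(m)\triangleq m^T\Sigma(I-\Sigma/\ell^2)^{-1}m$ for the kernel (11).

**Lemma 6.** *Assume H1–H3, H5, and either H4 or H4′. Then*

$$\|G_{m,\omega}-\mu_m(a_\omega)\|_2\lesssim n^{-1/2}e^{\omega^2\widetilde V(m)/2}\tag{18}$$

*in each of the following cases:*

1. *$f\in\mathcal F^\circ$, the kernel is (8), and either $m=\mathbf e$ or $\omega\neq0$;*
2. *$f\in\mathcal F$, the kernel is (11), (10) holds, and either $m=\mathbf e$ or $\omega^2\ge\ell^{-2}\log n$.*

**Proof.** We first compute the mean. Write $(v_j)_{j\in S}=Z_0+\widetilde w$, where $\widetilde w\sim\mathcal N(0,\Sigma)$ is independent of $Z_0$. Under H4′, conditioning on $\{u_k^0,\eta_k\}$ reduces the computation to the case $\varepsilon=0$.

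In case 1, integrate first over $Z_0$. The denominator of (8) turns this into an integral over the torus, and for $\omega\ne0$ the terms containing $\varepsilon_j$ integrate to zero. Hence

$$EG_{m,\omega}=e^{\omega^2m^T\Sigma m/2}\,Ee^{\iota\omega m^T\widetilde w}\prod_{j\in S}a_{m_j\omega}=\mu_m(a_\omega).$$

For $m=\mathbf e$ this also holds at $\omega=0$, because $E\varepsilon_0=0$.

In case 2, the identity $\phi_B*\phi_\Sigma=\phi_{\ell^2I}$ extends to complex arguments. It yields

$$E(K_{m,\omega}\phi_{\Gamma-\Sigma})(v-\widetilde w)=\prod_{j\in S}\chi_{m_j\omega}(v_j),\qquad v\in\mathbb R^r.$$

Therefore

$$EG_{m,\omega}=E\prod_{j\in S}\Big(a_{m_j\omega}+\varepsilon_j\frac{\ell e^{-\ell^2\omega^2/2}}{\sqrt{2\pi}}\Big).$$

The bias is zero for $m=\mathbf e$, and it is $O(n^{-1/2})$ for $\omega^2\ge\ell^{-2}\log n$.

Next, both kernels satisfy $\sup|K_{m,\omega}|\lesssim e^{\omega^2\widetilde V(m)/2}$. For (8), the denominator is continuous, positive and periodic. For (11), the identity $\ell^4B^{-1}-\ell^2I=\Sigma(I-\Sigma/\ell^2)^{-1}$ gives

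$$|K_{m,\omega}(z)|=\Big(\frac\ell{\sqrt{2\pi}}\Big)^re^{\omega^2\widetilde V(m)/2}\,\frac{\phi_B(z-x\mathbf 1)}{\phi_{\Gamma-\Sigma}(z)}.$$

The last ratio is bounded, since $B\prec\Gamma-\Sigma$ by (10).

It remains to bound the variance. Stable ARMA processes with absolutely continuous innovations are $\alpha$-mixing at an exponential rate (Mokkadem, 1988). The summands of (6) are functions of a window of fixed length of the independent processes $C^{-1}(z)u^0$, $\eta$ and $\varepsilon$. Under H4′, replace $\varepsilon$ by i.i.d. uniform variables that generate the outputs.

The summands have $L^4$ norm $O(\sup|K_{m,\omega}|)$. The covariance inequality $|\mathrm{Cov}(X,Y)|\lesssim\alpha^{1/2}\|X\|_4\|Y\|_4$, with $\alpha$ the mixing coefficient between $X$ and $Y$ (Doukhan, 1994), then gives $\mathrm{Var}\,G_{m,\omega}\lesssim n^{-1}\sup|K_{m,\omega}|^2$. □

**Theorem 3.** *Assume H1–H3, H5, and either H4 or H4′.*

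1. *For every $\vartheta>0$, $\ \underline\kappa(\mathcal F^\circ)\ge\gamma/(2t)$.*
2. *Fix $C$, $D$, $S_\eta$, $\gamma$ and $\tau>0$. For all sufficiently large $\vartheta$, $\ \underline\kappa(\mathcal F)\ge\gamma/(2t)-\tau$.*

**Proof.** By (7), Lemma 2 and the subadditivity of $u\mapsto u^{1/|m|}$,

$$|\widehat a_\omega-a_\omega|\lesssim\max_{m\in\mathcal M}|G_{m,\omega}-\mu_m(a_\omega)|^{1/|m|}.$$

Suppose that

$$\widetilde V(m)+\gamma|m|<\bar t\qquad\forall m\in\mathcal M.\tag{19}$$

Since $n=e^{\bar tT^2}$, the right-hand side of (18) is at most $e^{-\gamma|m|T^2/2}$ for $\omega\le T$. By Jensen's inequality, at every frequency where (7) is used,

$$\|\widehat a_\omega-a_\omega\|_2\lesssim e^{-\gamma T^2/2}=n^{-\gamma/(2\bar t)}.\tag{20}$$

*Part 1.* By (5), condition (19) holds for large $L$. For $f\in\mathcal F^\circ$ we have $|a_\omega|\le e^{-\gamma\omega^2/2}$, so the frequencies above $T$ contribute $O(e^{-\gamma T^2/2})$. The error of (9) is therefore $O(Tn^{-\gamma/(2\bar t)})$. Let $\bar t\downarrow t$.

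*Part 2.* Define $V^\infty$ and $t^\infty$ from the spectral density $|D/C|^2S_\eta$ in place of $S_w$. By (2),

$$V\le V^\infty\le(1+\vartheta^{-2}\sup S_\eta)V,$$

so $t\to t^\infty$ as $\vartheta\to\infty$.

Fix $\bar t>t^\infty$ and choose $\mathcal M$ satisfying (5) for $V^\infty$. Let $\lambda=1+\sup|D/C|^2S_\eta$, the supremum being over the unit circle. Choose $\ell^2>\lambda$ so large that

$$\frac{V^\infty(m)}{1-\lambda/\ell^2}+\gamma|m|<\bar t\quad\forall m\in\mathcal M,\qquad\frac\lambda{\ell^2-\lambda}\le1-\frac\gamma{\bar t}.$$

None of these choices depends on $\vartheta$. Each $\Gamma$ is $\vartheta^2$ times a fixed positive definite matrix, so $\Gamma\succ\ell^2I$ for large $\vartheta$. For such $\vartheta$ and large $L$ we have $\Sigma\preceq\lambda I$, and both (10) and (19) hold.

For $\omega^2\le\ell^{-2}\log n$, (18) gives

$$\|G_{\mathbf e,\omega}-a_\omega\|_2\lesssim n^{-\frac12+\frac{\lambda}{2(\ell^2-\lambda)}}\le n^{-\gamma/(2\bar t)}.$$

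Hence (20) holds on all of $[0,T]$. With $\gamma_\ell=\gamma\ell^2/(\gamma+\ell^2)$, a Gaussian integral shows that

$$|a_\omega|\le\|\chi_\omega*\phi_\gamma\|_{L^1}=\frac\ell{\sqrt{2\pi}}e^{-\gamma_\ell\omega^2/2}.$$

Fourier inversion gives $f(x)=2\,\mathrm{Re}\int_0^\infty a_\omega d\omega$. The error of (12) is thus $O(Tn^{-\gamma_\ell/(2\bar t)})$. Taking $\bar t$ close to $t^\infty$, then $\ell$ large, and then $\vartheta$ large proves the assertion. □

Theorems 1 and 3, together with Lemma 1, give the exact exponent in the following cases.

**Corollary 1.** *Assume H1–H3 and H5. Under H4′, for every system,*

$$R_n(\mathcal F^\circ)=n^{-\gamma/(2t)+o(1)}.\tag{21}$$

*Under H4, (21) holds whenever $d=t$. In particular, it holds if $t\le4\gamma$ or if $\overline\kappa(\mathcal F^\circ)>1/8$.*

**Remark 2.** With $\mathcal M=\{\mathbf e\}$ and $\bar t>\gamma+\sigma^2$, the estimate (9) is linear. The exponent in Theorem 2 is therefore sharp.

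## 6. Example: resonant systems

In this section H1–H5 hold, $\{\eta_k\}$ is white, and

$$D(z)=z,\qquad C(z)=1-2\varrho\cos\theta\,z+\varrho^2z^2,\qquad0<\varrho<1,\quad0<\theta<\pi.$$

By (2), $\{w_k\}$ is an AR(2) process with

$$Ew_0w_j=\sigma^2\varrho^{|j|}(\cos j\theta+\beta\sin|j|\theta),\qquad\beta=\frac{1-\varrho^2}{1+\varrho^2}\cot\theta.\tag{22}$$

Put $\zeta=e^{\iota\theta}$. If $\zeta$ has finite order $N$, call $N$ the period of the resonance, and define $p,q,h$ as in Lemma 4.

**Lemma 7.** *Let the period be $N$. If $p\nmid s(m)$ and $m$ has fewer than $q$ nonzero entries, then*

$$V(m)\ge\sigma^2\big(|m|^{2-h}-|\beta|\,|m|(|m|-1)\big).$$

**Proof.** The sine terms in (22) contribute at most $\sigma^2|\beta|\,|m|(|m|-1)$ to $V(m)$ in absolute value.

For the cosine terms, cut each edge of $\mathbb Z$ independently with probability $1-\varrho$. Two times $j,k$ lie in the same block with probability $\varrho^{|j-k|}$. Writing $m_A$ for the restriction of $m$ to a block $A$, we get

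$$\sum_{j,k}m_jm_k\varrho^{|j-k|}\cos(j-k)\theta=E\sum_A|m_A(\zeta)|^2.$$

In every realization, some block has $p\nmid s(m_A)$. By Lemma 4 that block contributes at least $|m_A|^{2-h}\ge|m|^{2-h}$. □

**Theorem 4.** *Fix $\gamma$, $\vartheta$, $\theta$ and $\sigma^2$. Let $\varrho\uparrow1$, adjusting the variance of $\eta_k$ so that $\sigma^2$ stays fixed.*

1. *If $\theta/(2\pi)$ is irrational and $\sigma^2\ge2\gamma$, then (21) holds for $\varrho$ near $1$, and its exponent tends to $1/6$.*
2. *If the period $N$ is not a prime power and $\sigma^2\ge\gamma q^{h-1}$, then (21) holds for $\varrho$ near $1$, and its exponent tends to $1/(2q)$.*
3. *If $N$ is a prime power, then*
$$\limsup_{\varrho\uparrow1}\overline\kappa(\mathcal F^\circ)\le\tfrac12(\gamma/\sigma^2)^{1/(h-1)}.$$

**Proof.** By (22), $\beta\to0$, and $V(m)\to\sigma^2|m(\zeta)|^2$ for each fixed $m$.

*Part 1.* The powers of $\zeta$ are dense in the unit circle, and $1-e^{\iota\pi/3}+e^{2\iota\pi/3}=0$. Hence $|1-\zeta^j+\zeta^k|$ can be made arbitrarily small with $0<j<k$. The corresponding ternary $m$ has $s(m)=1$, so $\limsup t\le3\gamma$. By Lemma 1, $d=t$ eventually and $t\to3\gamma$.

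*Part 2.* For $r\in\{p,q\}$, let $m^{(r)}$ be the indicator of $\{0,N/r,\dots,(r-1)N/r\}$. Then

$$m^{(r)}(\zeta)=0,\qquad s(m^{(r)})=r,\qquad J(m^{(r)})\to r\gamma.$$

Thus $t_p\le q\gamma+o(1)$, while $t_{p'}\le p\gamma+o(1)$ uniformly over the primes $p'\ne p$.

Now let $p\nmid s(m)$ and $J(m)<(q+\frac12)\gamma$, so that $|m|\le q$. If $m$ had fewer than $q$ nonzero entries, Lemma 7 would give

$$J(m)\ge\gamma+\sigma^2q^{2-h}-\sigma^2|\beta|q^2\ge(q+1)\gamma-o(1),$$

which is impossible for $\varrho$ near $1$. So $m$ has exactly $q$ nonzero entries, each equal to $\pm1$. Consequently $d=d_p=t_p=t$ for $\varrho$ near $1$, and $t\to q\gamma$.

*Part 3.* Let $R=(\sigma^2/\gamma)^{1/(h-1)}$ and $p\nmid s(m)$. If $|m|\ge R$, then $J(m)\ge\gamma R$. Otherwise Lemma 7 gives

$$J(m)\ge\sigma^2R^{2-h}-\sigma^2|\beta|R^2=\gamma R-o(1).$$

Now apply Theorem 1. □

In parts 1 and 2 the limit does not depend on $\sigma^2$, whereas the best linear exponent $\gamma/(2(\gamma+\sigma^2))$ tends to zero as $\sigma^2$ grows. The ratio of the two exponents is therefore unbounded.

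We now verify the example of Section 1. Take $\varrho=0.99$ and $\sigma^2=10\gamma$.

For $C_+$ we have $N=p=3$, $h=2$ and $|\beta|<0.006$. If $3\nmid s(m)$ and $|m|=l\le10$, Lemma 7 gives

$$J(m)-11\gamma\ge\gamma(l-1)(1-0.06\,l)\ge0.$$

For $l\ge11$ the bound $J(m)\ge11\gamma$ is immediate. Hence $d=t=11\gamma$.

For $C_-$ we have $N=6$. The sequence $m=(1,-1,1)$ has $s(m)=1$ and

$$V(m)=\sigma^2\Big(3-\frac{4\varrho+2\varrho^4}{1+\varrho^2}\Big)<0.299\gamma.$$

On the other hand, for every nonzero integer $m$, $V(m)$ is at least the innovation variance of $\{w_k\}$, which equals

$$\sigma^2\frac{1-\varrho^6}{1+\varrho^2}>0.295\gamma.$$

An odd sum requires $|m|=1$ or $|m|\ge3$, so $d_2>3.295\gamma$. By Lemma 1, $3.295\gamma<d=t<3.299\gamma$.

The exponents over $\mathcal F^\circ$ are as follows.

| System | Period | Best linear exponent | Minimax exponent |
|---|---|---|---|
| $C_+$ | 3 | $1/22$ | $1/22$ |
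| $C_-$ | 6 | $1/22$ | between $0.1515$ and $0.1518$ |

By Theorems 1 and 3, the last column also gives the limiting exponents over $\mathcal F$ as $\vartheta\to\infty$, with the variance of $C^{-1}(z)D(z)\eta_k$ fixed at $10\gamma$.

In both systems a triple product of outputs nearly cancels the smoothing error. For period 6 it reveals $a_\omega|a_\omega|^2$, which determines $a_\omega$. For period 3 it reveals only $a_\omega^3$, and Lemma 5 shows that at the critical frequency no statistic removes the remaining ambiguity.

## 7. Conclusion

For Gaussian EIV Wiener systems with known linear part and Gaussian-smoothed periodic nonlinearity, the minimax exponent lies between $\gamma/(2t)$ and $\gamma/(2d)$. The same bounds hold without periodicity in the limit of large input variance. They show that deconvolution is optimal for some systems and polynomially suboptimal for others with the same marginal error variance.

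Three questions are not settled here: the exact exponent under additive output noise when $d<t$, the exact exponent for nonperiodic nonlinearities at a fixed input variance, and the attainment of these rates by a recursive algorithm that also identifies the linear part.
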